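# A SHORT PROOF OF THE CONVERGENCE CRITERION FOR LOCAL RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove Maistrovskii's criterion for the convergence of a relaxation sequence, together with his rate estimates and their constants. As in the original, the sequence lies in a Hilbert-space ball centred at the solution, on which the second Gateaux differential of the functional is bounded and uniformly positive. The proof uses only Taylor's formula and one auxiliary point. In finite dimensions we also obtain his estimate for coordinate relaxation, with an explicit coefficient.

Let $\varphi$ be a functional on a real Hilbert space, let $F=\operatorname{grad}\varphi$, and let $x^0$ solve

$$Fx=0. \tag{1}$$

We ask which sequences along which $\varphi$ does not increase converge to $x^0$.

Yu. I. Lyubich ⁽¹⁾ treated quadratic $\varphi$. G. D. Maistrovskii ⁽²⁾ gave the answer in the local nonlinear case (Theorem 1 below; see also the survey ⁽³⁾). His outline rests on inequalities of Landau–Hadamard type. Today one would replace them by the standard upper and lower bounds for $\|Fx\|^2$ in terms of $\varphi(x)-\varphi(x^0)$ (see ⁽⁴⁾, Lemma 4). These are proved separately, and the upper one evaluates $\varphi$ after a gradient step. A local theory needs a third argument to keep that step where the hypotheses hold, such as the Baillon–Haddad theorem for open convex sets ⁽⁵,⁶⁾. This is a real issue: Y. Drori ⁽⁷⁾ showed that the upper bound can fail for a smooth convex function on a half-plane.

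In this note one computation replaces all three arguments. It uses no auxiliary theorem, and no continuity, symmetry or norm estimate of $F'$. The criterion then follows by telescoping.

The assumptions are those of ⁽²⁾. On the ball $S=\{x:\|x-x^0\|\le r\}$, $0<r\le\infty$, the functional $\varphi$ has linear Gateaux differentials of the first two orders, and

$$m\|v\|^2\le (F'(x)v,v)\le M\|v\|^2\qquad(x\in S,\quad 0<m\le M).$$

Put $h=M/m$, and normalize so that $x^0=0$ and $\varphi(0)=0$. By Taylor's formula, for any $x,y\in S$ there is $c\in[m,M]$ with

$$\varphi(y)=\varphi(x)+(Fx,y-x)+\tfrac c2\|y-x\|^2. \tag{2}$$

In particular,

$$m\|y\|^2\le 2\varphi(y)\le M\|y\|^2\qquad(y\in S). \tag{3}$$

A **localized relaxation sequence** (l.r.s.) is a sequence $\{x_k\}_0^\infty\subset S$ for which the numbers $\Delta_k=\varphi(x_k)$ do not increase. Write $x_{k+1}=x_k-a_ky_k$, where $a_k\ge0$ and $\|y_k\|=1$. The **angles** $\theta_k$ and the **multipliers** $q_k$ are given by\*

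$$g_k=(Fx_k,y_k)=\|Fx_k\|\cos\theta_k,\qquad q_k=2-\frac{2(\Delta_k-\Delta_{k+1})}{a_kg_k}.$$

We abbreviate $t_k=q_k(2-q_k)\cos^2\theta_k$.

\* As in ⁽²⁾, $q_k=1$ if $g_k=0$; $q_k=0$ if $a_k=0\ne g_k$; and $\theta_k=0$ if $Fx_k=0$. When $a_k=0$, the vector $y_k$ is any unit vector with $g_k\ge0$.

**Lemma.** *If $x\in S$ and $x\neq0$, then $Fx\ne0$, and the number $\tau=2\varphi(x)/\|Fx\|^2$ lies in $[1/M,\,1/m]$.*

**Proof.** Formula (2) with $y=0$ reads $(Fx,x)-\varphi(x)=\frac{c'}2\|x\|^2$ with $c'\in[m,M]$. Since $\varphi(x)>0$, we have $Fx\ne0$. Put $z=x-\tau Fx$. As $\tau\|Fx\|^2=2\varphi(x)$,

$$\|z\|^2=\|x\|^2-2\tau(Fx,x)+2\tau\varphi(x)=(1-c'\tau)\,\|x\|^2 .$$

Hence $z\in S$, and (2) with $y=z$ gives, for some $c''\in[m,M]$,

$$\varphi(z)=\varphi(x)-2\varphi(x)+c''\tau\varphi(x)=(c''\tau-1)\,\varphi(x).$$

Both $\|z\|^2$ and $\varphi(z)$ are nonnegative, so $1/c''\le\tau\le1/c'$. ∎

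Now take one step of an l.r.s. By (2), $\Delta_k-\Delta_{k+1}=a_kg_k-\frac12c_ka_k^2$ with $c_k\in[m,M]$. If $a_k>0$, this forces $g_k>0$ and $q_k=c_ka_k/g_k$. Multiplying by $2-q_k=2(\Delta_k-\Delta_{k+1})/(a_kg_k)$, we get

$$q_k(2-q_k)\,g_k^2=2c_k(\Delta_k-\Delta_{k+1}). \tag{4}$$

If $a_k=0$, both sides of (4) vanish. In either case $0\le q_k\le2$, so $t_k\ge0$.

The left side of (4) equals $t_k\|Fx_k\|^2$. For $x_k\ne0$, multiplication by $\tau/2$, with $\tau$ taken at $x_k$, turns (4) into $t_k\Delta_k=c_k\tau(\Delta_k-\Delta_{k+1})$. By the lemma, $c_k\tau\in[h^{-1},h]$, so

$$h^{-1}t_k\Delta_k\le\Delta_k-\Delta_{k+1}\le h\,t_k\Delta_k. \tag{5}$$

For $x_k=0$ we have $\Delta_k=\Delta_{k+1}=0$, so (5) still holds, and $t_k=1$ by convention.

**Theorem 1.** *An l.r.s. converges to $x^0$ if and only if*

$$\sum_{k=0}^\infty q_k(2-q_k)\cos^2\theta_k=\infty .$$

**Proof.** Let $\delta=\lim\Delta_k$. By (3), convergence to $x^0$ means $\delta=0$.

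If $\delta>0$, summing the left inequality in (5) gives $\delta\sum t_k\le h\Delta_0$, so the series converges.

If $\delta=0$, summing the right inequality gives, for every $l$,

$$\Delta_l=\sum_{k\ge l}(\Delta_k-\Delta_{k+1})\le h\Delta_l\sum_{k\ge l}t_k .$$

Thus every tail of the series is at least $1/h$ (when $\Delta_l=0$, already $t_l=1$), and the series diverges. ∎

The rate statements of ⁽²⁾ need nothing further. Reading $0/0$ as $0$, put

$$\varkappa=\limsup_{l\to\infty}\frac1l\sum_{k<l}\frac{\Delta_{k+1}}{\Delta_k},\qquad \sigma=\liminf_{l\to\infty}\frac1l\sum_{k<l}t_k .$$

Convergence is called **normal** when $\varkappa<1$. In that case $\Delta_l$ decays geometrically, by the inequality between the arithmetic and geometric means.

**Theorem 2.** *Every l.r.s. satisfies $1-h\sigma\le\varkappa\le1-h^{-1}\sigma$.*

**Theorem 3.** *For an l.r.s., normal convergence is equivalent to $\sigma>0$.*

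**Theorem 4.** *An l.r.s. with $\inf\cos\theta_k>0$ and $\inf q_k(2-q_k)>0$ converges normally.*

**Proof of Theorems 2–4.** By (5), $h^{-1}t_k\le1-\Delta_{k+1}/\Delta_k\le ht_k$. This also holds when $\Delta_k=0$, since then $t_k=1$. Averaging and taking lower limits gives $h^{-1}\sigma\le1-\varkappa\le h\sigma$, which proves Theorems 2 and 3. Under the hypotheses of Theorem 4, $\sigma\ge\inf t_k>0$. ∎

We turn to **coordinate** sequences. Here the space has an orthonormal basis $e_1,\dots,e_n$, and $y_k=\pm e_{i_k}$. Suppose that every index occurs infinitely often among the $i_k$. For such sequences S. Schechter ⁽⁸⁾ proved convergence when $\inf q_k(2-q_k)>0$. A rate was found by Lyubich ⁽⁹⁾ for quadratic $\varphi$ and stated in ⁽²⁾ for the general case.

Set $N_0=0$, and let $[N_p,N_{p+1})$ be the shortest block of steps starting at $N_p$ in which all $n$ indices occur. Let $\varepsilon_p$ be the minimum of $q_k(2-q_k)$ over this block. Define $\nu(k)$ by $N_{\nu(k)}\le k<N_{\nu(k)+1}$.

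**Theorem 5.** *For a coordinate l.r.s. in $n$ dimensions in which every index occurs infinitely often,*\*\*

$$\Delta_k\le\Delta_0\prod_{p=0}^{\nu(k)-1}(1-\omega\varepsilon_p),\qquad \omega=\frac1{hK},\quad K=\sum_{i=0}^{n-1}(1+4h)^{2i}.$$

*In particular, $\omega\in(0,1]$ depends only on $n$ and $h$, and decreases in $h$.*

\*\* The factor $\Delta_0$ is missing from the English text of ⁽²⁾. The case $k=0$ shows that it is needed.

**Proof.** First we check that $F$ is $2M$-Lipschitz on $S$, by the usual three-point argument (cf. ⁽⁶⁾). Take an interior point $x$, unit vectors $v,w$, and a small $s>0$. Put $y=x+sv$ and $z=y+sw$. Adding (2) for the pairs $(x,y)$ and $(y,z)$, and subtracting it for $(x,z)$, we obtain

$$(Fy-Fx,z-y)\le\tfrac M2\|z-x\|^2\le2Ms^2 .$$

Dividing by $s^2$ and letting $s\to0$ gives $(F'(x)v,w)\le2M$. The open segment between two distinct points of $S$ is interior to $S$, so the mean value theorem gives the claim.

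Fix a block and write $N=N_p$, $N'=N_{p+1}$, $\varepsilon=\varepsilon_p$. Number the basis vectors in order of first use in the block, and let $e_j$ be first used at step $k_j$. Put

$$G_j=\Big(\sum_{i\le j}(Fx_N,e_i)^2\Big)^{1/2},\qquad G_0=0 .$$

The vector $u=x_{k_j}-x_N$ lies in the span of $e_1,\dots,e_{j-1}$. Hence, by (2),

$$0\ge\Delta_{k_j}-\Delta_N\ge-G_{j-1}\|u\|+\tfrac m2\|u\|^2,$$

so that $\|u\|\le2G_{j-1}/m$. The Lipschitz bound then gives $|(Fx_N,e_j)|\le g_{k_j}+4hG_{j-1}$, and therefore

$$G_j\le(1+4h)G_{j-1}+g_{k_j}.$$

Iterating and applying Cauchy's inequality, we find $\|Fx_N\|^2=G_n^2\le K\sum_j g_{k_j}^2$. By the lemma on the left and (4) on the right,

$$2m\varepsilon\Delta_N\le\varepsilon\|Fx_N\|^2\le K\sum_j\varepsilon g_{k_j}^2\le2MK(\Delta_N-\Delta_{N'}).$$

Thus $\Delta_{N'}\le(1-\omega\varepsilon)\Delta_N$. Multiply over the blocks and use $\Delta_k\le\Delta_{N_{\nu(k)}}$. ∎

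Schechter's conclusion follows, since $\Delta_k\to0$ whenever $\sum\varepsilon_p=\infty$. The analogues for the Rayleigh functional announced at the end of ⁽²⁾ are not treated here.

We close with attributions. Theorems 1–5 are Maistrovskii's, and (4) is a rearrangement of his formula for the decrement. The summation in Theorem 1 is the classical Abel–Dini argument. The point $z$ of the lemma is B. T. Polyak's step ⁽¹⁰⁾ doubled, and the expansion of $\|z\|^2$ is the usual one for that step. M. Barré, A. Taylor and A. d'Aspremont ⁽¹¹⁾ study the doubled step for functions on all of $\mathbb R^n$, taking the bounds $1/M\le\tau\le1/m$ as known. The contribution here is to argue in the opposite direction: the step itself proves both bounds, and does so without leaving the ball. Induction on the number of indices already used is a familiar device for products of projections (see, for example, ⁽¹²⁾). I have not seen the full texts of ⁽¹,³,⁹⁾, and I claim no priority for the argument of Theorem 5.

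## CITED LITERATURE

1. Yu. I. Lyubich, DAN, **161**, No. 6, 1274 (1965).
2. G. D. Maistrovskii, *Local relaxation theory for nonlinear equations*, DAN (1967); English translation: SovietRxiv, ru-196701.86438.
3. Yu. I. Lyubich, G. D. Maistrovskii, Russian Math. Surveys, **25**, No. 1, 57 (1970).
4. E. Hazan, S. Kakade, *Revisiting the Polyak step size*, arXiv:1905.00313 (2019).
5. P. Pérez-Aros, E. Vilches, *An enhanced Baillon–Haddad theorem for convex functions on convex sets*, arXiv:1904.04885 (2019).
6. D. Wachsmuth, G. Wachsmuth, *A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces*, arXiv:2204.00282 (2022).
7. Y. Drori, J. Convex Anal., **27**, No. 4, 1303 (2020).
8. S. Schechter, Trans. Am. Math. Soc., **104**, No. 1, 179 (1962).
9. Yu. I. Lyubich, DAN, **173**, No. 1, 37 (1967).
10. B. T. Polyak, *Introduction to Optimization*, Optimization Software, 1987, §5.3.2.
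11. M. Barré, A. Taylor, A. d'Aspremont, *Complexity guarantees for Polyak steps with momentum*, arXiv:2002.00915 (2020).
12. C. S. Güntürk, N. T. Thao, *Unrestricted iterations of relaxed projections in Hilbert space*, arXiv:1901.07516 (2019).
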